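# Exponential Lower Bounds for Information Relaxations with Zero-Mean Penalties and Recursive Inner Problems

Claude

*Autonomous unpublished manuscript*

The information relaxation approach of Brown, Smith, and Sun (2010) bounds the value of a stochastic dynamic program by solving penalized inner problems with extra information. Zero-mean penalties can always make the bound tight, but they may enlarge the state space of the inner problem. We show that this enlargement can be unavoidable. We construct an explicit $T$-period problem with rewards in $[0,1]$, an optimal value of at most $1/T$, and a perfect information bound of 1 whose inner problem has polynomially many states. Take any relaxation and any zero-mean penalty whose inner problems are solved by recursions of size $S$ that decide each action at most once, in any order. If the bound falls below 1 by a fixed amount, then $S\kappa\ge T^{\Omega(T)}$, where $\kappa$ is essentially the smaller of the number of outer scenarios and the second moment of the penalty. This matches complete enumeration up to the constant in the exponent, and $\kappa$ cannot be dropped. In a variant with optimal value near $1/2$, the unpenalized inner problem has only two states. A lower bound of the same order holds there for chronological inner problems that record the observation preceding the last decision. The results use no complexity-theoretic assumptions.

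*Subject classifications:* dynamic programming; duality; partially observed systems; lower bounds.

## 1. Introduction

A dual bound for a stochastic dynamic program (DP) is useful when it is both accurate and easy to compute. Brown, Smith, and Sun (2010), hereafter BSS, provide one tool for each goal. An information relaxation lets the decision maker (DM) see some uncertainties early, which simplifies the optimization. A penalty charges for this information, which restores accuracy. BSS show that every relaxation admits a "good" penalty, with mean zero under all nonanticipative policies, that closes the duality gap.

The two tools can work against each other. In the inventory example of BSS (§3.4), revealing the current demand distribution leaves a small Markov DP but gives a weak bound. Their look-ahead penalties depend on the demand history, so adding them makes the inner problem large again. In that example the perfect information relaxation avoids the difficulty. We ask whether some such choice always exists. If the unpenalized inner problem has few states, must there be a relaxation and a good penalty that give a useful bound with few states?

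There are encouraging results in this direction. For convex DPs, Brown and Smith (2014) show that gradient penalties can be tight while keeping the inner problems convex. Brown and Haugh (2017) use reformulations to reduce the number of inner states, and Haugh and Ruiz Lacedelli (2020) develop dual bounds for partially observed problems; see Brown and Smith (2022) for a review. In integer programming, Cifuentes et al. (2024) obtain decomposable Lagrangian duals with no gap, at the price of possibly exponentially many multipliers. On the negative side, control without observations is NP-hard (Papadimitriou and Tsitsiklis 1987). Such hardness gives only conditional limits on dual methods, and it does not address instances whose solution is known.

We show that the answer is no, unless one uses both exponentially many outer scenarios and a penalty with an exponentially large second moment. In our first example, the DM places orders whose yields are not observed. The optimal value has a closed form and tends to zero, while the perfect information bound is 1. With zero-mean penalties, inner recursions of subexponential size, and a subexponential scenario count or second moment, the bound stays exponentially close to 1. This holds for all relaxations, perfect or imperfect, and for penalties designed with full knowledge of the solution. In our second example, the unpenalized inner problem has two states.

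Our argument starts from the observation that a small inner recursion gives a short nonnegative factorization of its slack, as a small linear program does in Yannakakis (1991). We cut recursions in the way that is standard for branching programs (Borodin et al. 1993). To exclude short factorizations, we borrow three ideas from the lifting theorems of Göös et al. (2016, 2017) and Kothari et al. (2017): inner product gadgets, blockwise density, and the removal of concentrated pieces. The closest technical result is the nonnegative rank bound of Kothari et al., which counts the terms in a factorization across one fixed split of the variables. We need one inequality that holds across all balanced splits, with an error proportional to a mean-square norm. We prove it directly for an explicit instance.

In §2 we define the size of an inner problem and give a general tool for limiting small duals. The two examples follow in §3 and §4, and §5 concludes. The two longer proofs are in the appendix.

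## 2. Framework and General Results

### 2.1. Dual Bounds

The DM chooses actions $a_0,\dots,a_{T-1}$ from a set $E$ with $Q$ elements, where $T$ is even. We write $A=E^T$. The total reward $r(a)$ is a random variable in $[0,1]$, and $v^*$ is its largest expectation over policies adapted to the natural filtration $\mathbb F$. Probability spaces are finite. They may be enlarged by independent simulation noise that is not observed under $\mathbb F$.

A relaxation is a filtration $\mathbb G$ with $\mathcal G_t\supseteq\mathcal F_t$ for all $t$. A penalty $z(a)$ is *zero-mean* if $\mathbb E[z(\alpha)]=0$ for every $\mathbb F$-adapted policy $\alpha$. This class contains the penalties of Propositions 2.2 and 2.3(iii) of BSS and their unbiased estimates by nested simulation. By weak duality,

$$v^*\le U:=\max_{\alpha\ \mathbb G\text{-adapted}}\mathbb E[r(\alpha)-z(\alpha)].$$

An *outer scenario* $\xi$ is an atom of $\mathcal G_0$. If $V_\xi$ is the optimal value of the inner problem given $\xi$, then $U=\mathbb E[V_\xi]$. Let $K$ be the number of outer scenarios, and define

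$$\sigma^2=\max_{\alpha\ \mathbb F\text{-adapted}}\mathbb E[z(\alpha)^2],\qquad \kappa=\min\{K,(2+\sigma)^2\}. \tag{1}$$

Thus $\kappa$ is moderate if the outer scenarios can be enumerated or if the penalty has moderate variance.

### 2.2. The Size of an Inner Problem

We use two measures of size. The first counts states. We say that $(\mathbb G,z)$ *has $N$ states* if the following hold.

- There are $\mathcal G_t$-measurable states $s_t\in\{1,\dots,N\}$, with $s_0=1$, that depend on the actions only through $a_0,\dots,a_{t-1}$.
- We can write $r-z=\sum_t\rho_t$, where $\rho_t$ depends on the actions only through $a_0,\dots,a_t$.
- Given $\mathcal G_t$, the mean of $\rho_t$ and the law of $s_{t+1}$ are functions of $(\xi,s_t,a_t)$.

Each inner problem is then a Markov DP. Let $\delta^\xi_t(s,a_t)\ge0$ be the amount by which action $a_t$ falls short of the maximum in its Bellman equation. Telescoping the value functions gives, for every $\mathbb G$-adapted $\alpha$,

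$$V_\xi-\mathbb E[r(\alpha)-z(\alpha)\mid\xi]=\sum_t\mathbb E[\delta_t^\xi(s_t,\alpha_t)\mid\xi]. \tag{2}$$

An inner problem need not be solved in time order, so our second measure is more permissive. A *recursion* is a rooted directed acyclic graph with three kinds of nodes.

- A terminal node carries a real payoff.
- A decision node carries a period $t$ and has one outgoing arc, with a real reward, for each value of $a_t$.
- A chance node has outgoing arcs with nonnegative weights, which need not sum to one.

No directed path may contain two decision nodes with the same period. The *size* is the number of arcs. The *value* $V$ is computed backward by maximizing at decision nodes and taking weighted sums at chance nodes. The *evaluation* $R(a)$ is computed in the same way, except that each decision node follows the arc prescribed by $a$.

We say that $(\mathbb G,z)$ is *solved by recursions of size $S$* if, for each $\xi$, some recursion of size at most $S$ has value $V_\xi$ and evaluation

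$$R_\xi(a)=\mathbb E[r(a)-z(a)\mid\xi].$$

The recursion may change with $\xi$, choose the order of the actions adaptively, and split into separate subproblems. We do not charge for finding it or for computing the penalty.

### 2.3. A Limit on Small Duals

For functions on $A$, let $\langle g,h\rangle$ be the average of $gh$ over all action sequences, and let $\|h\|^2=\langle h,h\rangle$. A *balanced product* is a function

$$h(a)=h_1(a_P)\,h_2(a_{P^c}),\qquad h_1,h_2\ge0,$$

where $P$ is a set of $T/2$ periods. In a sum of balanced products, each term may have its own $P$.

**LEMMA 2.1 (SLACK DECOMPOSITION).** *(i) If $(\mathbb G,z)$ has $N$ states, each slack $V_\xi-R_\xi$ is a sum of at most $N+1$ balanced products. (ii) For a recursion of size $S$, the slack $V-R$ is a sum of at most $2S$ balanced products.*

PROOF. For (i), apply (2) to a fixed sequence $a$. The losses before period $T/2$ form a nonnegative function of the first half of $a$. The remaining losses are a sum over $s$ of the probability that $s_{T/2}=s$, which depends on the first half, times the expected later losses from $s$, which depend on the second half. Part (ii) is proved in Appendix A.1. $\square$

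To exploit this structure, we look for a signed weighting $W$ of the action sequences. It should assign the expected reward the value 1, yet be almost nonnegative on every balanced product.

**PROPOSITION 2.1 (LIMITS OF SMALL DUALS).** *Let $f:A\to[0,1]$, $W:A\to\mathbb R$, and $\varepsilon\ge0$ satisfy*

$$\langle W,1\rangle=\langle W,f\rangle=1,\qquad \langle W,h\rangle\ge-\varepsilon\|h\|\ \text{ for every balanced product }h. \tag{3}$$

*Let $\xi$ take $K$ values. Suppose that numbers $V_\xi$ and functions $R_\xi$ satisfy $\mathbb E[R_\xi]=f$ and $\mathbb E\|R_\xi\|\le1+\sigma$, and that each $g_\xi=V_\xi-R_\xi$ is a sum of at most $n$ balanced products. Then, with $\kappa$ as in (1),*

$$\mathbb E[V_\xi]\ge1-\varepsilon\sqrt{n\kappa}.$$

PROOF. Write $U=\mathbb E[V_\xi]$ and assume $U<1$. Nonnegative functions $h_1,\dots,h_m$ satisfy

$$\sum_i\|h_i\|\le\sqrt m\Big(\sum_i\|h_i\|^2\Big)^{1/2}\le\sqrt m\,\Big\|\sum_ih_i\Big\|.$$

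Hence any sum $g$ of $m$ balanced products has $\langle W,g\rangle\ge-\varepsilon\sqrt m\|g\|$. Also, by (3),

$$U-1=\langle W,U-f\rangle=\mathbb E\langle W,g_\xi\rangle .$$

The function $U-f=\mathbb E[g_\xi]$ is a sum of at most $nK$ balanced products and lies in $[0,1]$. This gives $U-1\ge-\varepsilon\sqrt{nK}$.

For the other estimate, let $m_\xi=\langle R_\xi,1\rangle$. Since $g_\xi\ge0$, we have $V_\xi\ge m_\xi$, and so

$$\|g_\xi\|\le V_\xi-m_\xi+\|R_\xi-m_\xi\|\le V_\xi-m_\xi+\|R_\xi\|.$$

Because $\mathbb E[V_\xi-m_\xi]=U-\langle f,1\rangle\le1$, we get $\mathbb E\|g_\xi\|\le2+\sigma$. Thus $U-1\ge-\varepsilon\sqrt n\,(2+\sigma)$. $\square$

Some restriction on penalties is necessary. The dual feasible penalty $z=r-v^*$ noted by BSS makes the inner objective constant, but verifying its feasibility is the original bounding problem. The zero-mean condition excludes this circular choice.

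## 3. Example: Ordering with Unobserved Yields

Suppose that past actions matter only through a controlled state that the DM observes, such as the inventory level in BSS. The value functions, and hence the ideal penalty, then depend on past actions only through that state. Under perfect information, the ideal penalty therefore adds no states. A hard example must have a controlled state that is hidden.

### 3.1. The Model

Let $T$ be a positive multiple of 4, and let $q\ge3T$ be a prime power. Quantities lie in the finite field $\mathrm{GF}(q)$. Fix distinct field elements $\tau_0,\dots,\tau_{T-1}$, and let $\Theta$ consist of the other $q-T$ elements. A yield regime $\theta$ is uniform on $\Theta$ and is not observed until all orders have been placed.

Orders and stocks are vectors in $E=\mathrm{GF}(q)^{25}$, so $Q=q^{25}$. The stock evolves as

$$x_0=0,\qquad x_{t+1}=x_t+\frac{a_t}{\theta-\tau_t}.$$

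The reward is 1 if the final stock $x_T(a,\theta)$ lies in the target set

$$D=\{x\in E:\varphi(x)=1\},\qquad \varphi(x)=x^0+\sum_{i=1}^{12}x^ix^{i+12},$$

and is 0 otherwise. Superscripts on vectors denote coordinates. We write $r_\theta(a)$ for the reward in regime $\theta$ and $f(a)$ for its mean over $\Theta$. The nonanticipative policies are the fixed sequences $a$.

### 3.2. The Optimal Policy

**PROPOSITION 3.1 (PRIMAL SOLUTION).** *The optimal value is $v^*=2T/(q-T)$. The perfect information relaxation with zero penalty has $Q$ states and gives $U=1$.*

PROOF. Let $\Pi(X)=\prod_t(X-\tau_t)$ and $p_i(X)=\Pi(X)\sum_ta_t^i/(X-\tau_t)$. By partial fractions, choosing $a$ is the same as choosing 25 polynomials $p_0,\dots,p_{24}$ of degree less than $T$. We have $r_\theta(a)=1$ exactly when $\theta$ is a root of

$$H=\Pi^2-\Pi\,p_0-\sum_{i=1}^{12}p_i\,p_{i+12}.$$

This polynomial is monic of degree $2T$, so at most $2T$ regimes pay.

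Conversely, choose any $2T$ regimes and let $H$ be the monic polynomial with these roots. Let $p_0$ and $p_1$ be the quotient and remainder when $\Pi^2-H$ is divided by $\Pi$. Set $p_{13}=1$ and all other $p_i=0$. These orders succeed in all $2T$ chosen regimes.

In particular, a DM who knows $\theta$ can always succeed, and the stock serves as her state. $\square$

If $q$ is the least power of two with $q\ge2T^2+T$, then $v^*\le1/T$, and the numbers of regimes, actions, and inner states are polynomial in $T$. Our asymptotic statements refer to this choice.

### 3.3. Relaxations and Penalties

Set $d=T/4$ and define

$$e_\theta=q\,r_\theta-1,\qquad e_J=\prod_{\theta\in J}e_\theta,\qquad W=\sum_{J\subseteq\Theta,\ |J|\le d}e_J,\qquad \varepsilon=26\,T\,q^{-T/2}\ln q. \tag{4}$$

Without the restriction $|J|\le d$, the sum would be a multiple of the indicator that $a$ succeeds in every regime. No sequence does so. The truncated sum nevertheless behaves like a probability density on such sequences, much as a solution of a Sherali–Adams (1990) relaxation imitates a distribution.

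**LEMMA 3.1 (APPROXIMATE POSITIVITY).** *The expected reward $f$ and the quantities $W$ and $\varepsilon$ in (4) satisfy (3).*

The proof is in Appendix A.2. Our main result follows.

**THEOREM 3.1 (SMALL DUALS ARE NEARLY TRIVIAL).** *In the model of §3.1, let $\mathbb G$ be any relaxation and $z$ any zero-mean penalty.*

*(i) If $(\mathbb G,z)$ has $N$ states, then $U\ge1-\varepsilon\sqrt{(N+1)\kappa}$.*

*(ii) If $(\mathbb G,z)$ is solved by recursions of size $S$, then $U\ge1-\varepsilon\sqrt{2S\kappa}$. In particular, for $\eta>0$, a bound $U\le1-\eta$ requires*

$$S\kappa\ \ge\ \frac{\eta^2\,q^T}{2\,(26\,T\ln q)^2}.$$

PROOF. Because $z$ is zero-mean, $\mathbb E[R_\xi]=f$. The inequalities of Jensen and Minkowski give $\mathbb E[R_\xi(a)^2]\le(1+\sigma)^2$ for every $a$, so $\mathbb E\|R_\xi\|\le1+\sigma$. Now apply Proposition 2.1 with Lemmas 2.1 and 3.1. $\square$

If no simulation noise is added, then $\kappa\le K\le q$. The inner problem itself must then have size $q^{T-O(1)}$ to lower the bound by a fixed amount, however large the penalty is allowed to be.

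### 3.4. Sharpness

We next show that the product $S\kappa$ is the appropriate quantity. The size of the inner problem can be traded against the variance of the penalty over the entire range.

**PROPOSITION 3.2 (EXACT DUALS).** *For each $j=0,\dots,T$, the model of §3.1 has a relaxation and a zero-mean penalty with $U=v^*$ and $\kappa\le16Q^j$ that are solved by recursions of size $jQ+2Q^{T-j}$.*

PROOF. Add a uniform random vector $y\in E^j$, reveal $(\theta,y)$ at the outset, and take

$$z(a)=r_\theta(a)-v^*+Q^j\,(v^*-f(a))\,\mathbf 1\{(a_0,\dots,a_{j-1})=y\}.$$

This penalty is zero-mean, and $\sigma\le1+Q^{j/2}$, so $\kappa\le16Q^j$. Since $r-z\le v^*$, weak duality gives $U=v^*$. The recursion compares the first $j$ actions with $y$ and stops with payoff $v^*$ at the first mismatch. If there is no mismatch, it enumerates the remaining actions. $\square$

The case $j=0$ is the ideal penalty. The case $j=T$ has a recursion of polynomial size, so $\kappa$ cannot be removed from Theorem 3.1.

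Together, the two results show that the least value of $S\kappa$ is $T^{\Theta(T)}$ whether we ask for $U=v^*$ or only for $U\le0.99$. On a logarithmic scale, closing about one percent of the gap costs a constant fraction of what it costs to close all of it.

### 3.5. Belief Grids

The argument also limits grid bounds of the kind introduced by Lovejoy (1991). Our model is a partially observed DP with hidden state $(\theta,x_t)$. Consider a scheme that starts from the prior, keeps at most $N$ beliefs per period, and represents each successor belief exactly as a convex combination of next-period grid points.

This scheme defines an $N$-state Markov DP. Belief updates are linear here, so that DP assigns each sequence $a$ the expected reward $f(a)$. The proof of Lemma 2.1(i) and Proposition 2.1, with $K=1$, show that its value is at least $1-\varepsilon\sqrt{N+1}$. This holds for every choice of grid points and interpolation weights.

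## 4. Example: A Two-State Inner Problem

The unpenalized inner problem of §3 has polynomial size, but the degree is high. We now add one recourse decision and reduce the number of states to two. The device is the familiar test of equality by a random parity check.

### 4.1. The Model

Let $T$ and $q$ be as in §3.1, with $q$ a power of two. Then $E$ is a vector space over $\mathrm{GF}(2)$. The DM places the same $T$ orders. In period $T$ she observes $\theta$ and declares a target stock $a_T\in D$. An auditor then independently draws a uniform additive map $\Lambda:E\to\mathrm{GF}(2)$. The reward is 1 if $\Lambda(x_T)=\Lambda(a_T)$ and 0 otherwise.

With perfect information, the DM need only track the bit $\Lambda(x_t)$, which evolves by

$$\Lambda(x_{t+1})=\Lambda(x_t)+\Lambda\big(a_t/(\theta-\tau_t)\big).$$

The unpenalized inner problem thus has two states. Its value is 1 by Proposition 3.1.

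### 4.2. Relaxations and Penalties

We extend the definition of an $N$-state pair, and identity (2), to include period $T$. We say that the pair *records the regime* if $\theta$ is a function of $(\xi,s_T)$. This is automatic if $\mathbb G$ reveals $\theta$ at the outset. Otherwise it means that the last state includes the observation the DM has just made.

**THEOREM 4.1 (FROM TWO STATES TO EXPONENTIALLY MANY).** *In the model of §4.1, $v^*=\frac12+T/(q-T)$. Let $\mathbb G$ be any relaxation and $z$ any zero-mean penalty. If $(\mathbb G,z)$ has $N$ states and records the regime, then*

$$U\ge1-\varepsilon\,q^{13}\sqrt{N\kappa}.$$

PROOF. Let $\Delta(x)=x$ for $x\in D$, and let $\Delta(x)$ be a fixed element of $D$ otherwise. A true declaration always passes the audit, and a false one passes with probability $1/2$. It is therefore optimal to declare $\Delta(x_T)$. Let $\alpha^a$ be the nonanticipative policy that places the orders $a$ and declares in this way. Its value is $\tilde f(a)=(1+f(a))/2$, and Proposition 3.1 gives $v^*$.

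By Lemma 3.1, condition (3) also holds for $\tilde f$. Put $R_\xi(a)=\mathbb E[r(\alpha^a)-z(\alpha^a)\mid\xi]$. As before, $\mathbb E[R_\xi]=\tilde f$ and $\mathbb E\|R_\xi\|\le1+\sigma$. It remains to decompose $V_\xi-R_\xi$ using (2).

Fix $\xi$ and split $a$ into its first and second halves $(b,b')$. As in Lemma 2.1(i), the losses in periods $t<T$ contribute at most $N+1$ balanced products. For period $T$, write $x_T(a,\theta)=u_\theta(b)+u'_\theta(b')$, and let $\vartheta(s')$ be the regime recorded by the final state $s'$. The expected loss in period $T$ is

$$\sum_{s=1}^N\sum_{\theta\in\Theta}\sum_{y\in E}\Big[\mathbb P_b(s_{T/2}=s)\,\mathbf 1\{u_\theta(b)=y\}\Big]\Big[\sum_{s':\,\vartheta(s')=\theta}\mathbb P_{b'}(s_T=s'\mid s_{T/2}=s)\;\delta^\xi_T\big(s',\Delta(y+u'_\theta(b'))\big)\Big],$$

where the probabilities are those of the inner Markov DP under the indicated orders. Each summand is a balanced product. The total number of products is at most $N+1+N|\Theta|Q\le q^{26}N$, and Proposition 2.1 completes the proof. $\square$

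Without added noise, $K\le q^{26}$. In that case, any zero-mean penalty that lowers the perfect information bound from 1 to $0.99$ raises the number of inner states from two to at least $q^{T-O(1)}$.

## 5. Conclusions

Strong duality for information relaxations does not survive a limit on the size of the inner recursion together with a limit on the outer sampling. In our examples the primal problem is solved in closed form and the perfect information problem is easy. Within the classes of duals considered, the bound nevertheless stays nearly trivial until the cost is exponential. A large duality gap can therefore persist when the heuristic policy is optimal and the relaxation and penalty are the best available at that cost.

The results have limits. They concern inner problems solved by recursions, and some such restriction is needed because the algebraic argument of Proposition 3.1 settles the problem at once. They do not cover duals that first discard actions using structural knowledge, as in Proposition 2.1 of BSS. The examples are also algebraic and are not meant as models of practice. It would be interesting to close the gap between the exponents $T$ and $25T$, and to learn whether the same obstruction arises with real-valued yields and ordinary holding and backorder costs.

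## Appendix A. Proofs

### A.1. Proof of Lemma 2.1(ii)

Assume that every node is reachable from the root. Let $V_v$ and $R_v$ be the value and evaluation at node $v$, and set $g_v=V_v-R_v$. At a decision node, let $\delta_v(a)\ge0$ be $V_v$ minus the reward on the arc selected by $a$, minus the value at the head of that arc. Set $\delta_v=0$ at other nodes. For an arc $e$, let $p_e(a)$ be its weight if it leaves a chance node, and the indicator that $a$ selects it if it leaves a decision node. Then

$$g_v=\delta_v+\sum_{e=(v,w)}p_e\,g_w. \tag{5}$$

Let $L(v)$ be the set of periods of the decision nodes that are proper ancestors of $v$. Let $L^+(v)$ also include the period of $v$, if it has one. Call $v$ *early* if $|L(v)|<T/2$. The root is early, as is every ancestor of an early node. Let $\pi_v(a)$ be the sum, over paths from the root to $v$, of the product of the $p_e(a)$ along the path. Applying (5) repeatedly at early nodes gives

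$$V-R=\sum_{v\text{ early}}\pi_v\delta_v+\sum_{\substack{e=(v,w)\\ v\text{ early},\ w\text{ not early}}}(\pi_vp_e)\,g_w .$$

For early $v$, the functions $\pi_v\delta_v$ and $\pi_vp_e$ are nonnegative and depend only on the periods in $L^+(v)$, of which there are at most $T/2$. Each term of the first sum is therefore a balanced product.

For a term of the second sum, $L^+(v)\subseteq L(w)$ and $|L(w)|\ge T/2$. Choose $P$ of size $T/2$ with $L^+(v)\subseteq P\subseteq L(w)$. No path repeats a period, so $g_w\ge0$ does not depend on the periods in $L(w)$. This term is also a balanced product. Each of the two sums has at most $S$ nonzero terms. $\square$

### A.2. Proof of Lemma 3.1

**Step 1: Limited independence.** Let $P$ be any set of periods, and put $u_\theta(a_P)=\sum_{t\in P}a_t/(\theta-\tau_t)$. We claim that if $a_P$ is uniform and $|I|\le|P|$, then

$$u_I:=(u_\theta)_{\theta\in I}\ \text{ is uniform on }E^I. \tag{6}$$

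It suffices to treat $|I|=|P|$. Each coordinate of $u_\theta$ is a rational function of $\theta$ whose numerator has degree less than $|P|$. If it vanishes on $I$, it vanishes identically, and so do its partial fraction coefficients. The linear map $a_P\mapsto u_I$ is thus injective, and hence bijective.

Apply (6) with all $T$ periods. Under uniform $a$, any $d+1$ of the functions $r_\theta$ are independent. Each has mean $1/q$, because $\varphi$ is $x^0$ plus a function of the other coordinates. Hence each $e_\theta$ has mean zero, $\langle W,1\rangle=1$, and

$$\langle W,r_\theta\rangle=\langle1+e_\theta,r_\theta\rangle=\langle q\,r_\theta,r_\theta\rangle=1.$$

Averaging over $\theta$ gives $\langle W,f\rangle=1$.

**Step 2: A Fourier estimate.** Let $\psi$ be a nontrivial additive character of $\mathrm{GF}(q)$, and let

$$e(x)=q\,\mathbf 1_D(x)-1=\sum_{c\ne0}\psi\big(c(\varphi(x)-1)\big).$$

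Consider the Fourier coefficient at $\lambda\in E$, that is, the average of $e(x)\psi(-\lambda\cdot x)$ over $E$. Averaging over $x^0$ removes every term except $c=\lambda^0$, and removes all terms if $\lambda^0=0$. For each $i=1,\dots,12$, averaging over $x^i$ forces $c\,x^{i+12}=\lambda^i$, so this pair of coordinates contributes a factor of modulus $1/q$. All Fourier coefficients of $e$ therefore have modulus at most $q^{-12}$.

Let $y,y'$ be independent and uniform on $E^J$, and let $F,F'$ be real functions on $E^J$. Fourier expansion, the Cauchy–Schwarz inequality, and Parseval's identity give

$$\Big|\mathbb E\Big[F(y)F'(y')\prod_{\theta\in J}e(y_\theta+y'_\theta)\Big]\Big|\le q^{-12|J|}\,\|F\|\,\|F'\|, \tag{7}$$

where the norms are root mean squares.

**Step 3: An inductive claim.** Fix $P$ with $|P|=T/2=2d$. Define $u_\theta$ on $E^P$ as above and $u'_\theta$ on $E^{P^c}$ in the same way, so that $x_T=u_\theta+u'_\theta$. A *cell of order $k$* is a product $X\times X'$ obtained by fixing the values of $u_I$ and $u'_I$ for some set $I$ of $k\le d$ regimes. Let $\mu$ denote the uniform probability on $X$ or on $X'$. By (6), if $J\cap I=\emptyset$ and $|J|\le d$, then $u_J$ and $u'_J$ remain uniform under $\mu$.

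For $B\subseteq X$ and $B'\subseteq X'$, let $\Phi(B,B')$ be the average of $W\mathbf 1_B\mathbf 1_{B'}$ over the cell. We claim that

$$\Phi(B,B')\ge-\gamma_k\sqrt{\mu(B)\mu(B')},\qquad\gamma_k=2q^{4k-2d}. \tag{8}$$

We use downward induction on $k$. For $k=d$, the claim follows from $|W|\le(1+q(q-1))^d\le q^{2d}$. Now let $k<d$ and assume (8) for all cells of higher order.

**Step 4: Spread sets.** Call $B\subseteq X$ *spread* if

$$\mu(B\cap\{u_J=y\})\le q^{-15|J|}\mu(B)$$

for all $J\subseteq\Theta\setminus I$ with $1\le|J|\le d-k$ and all $y\in E^J$. Define spread subsets of $X'$ likewise.

For $J\subseteq\Theta\setminus I$ with $j=|J|\le d$, let $m_J$ be the cell average of $e_J\mathbf 1_B\mathbf 1_{B'}$. Apply (7) with $F(y)=\mu(B\mid u_J=y)$ and the corresponding $F'$. Note that $\|F\|^2\le\mu(B)\max F$. We always have $F\le1$, so

$$|m_J|\le q^{-12j}\sqrt{\mu(B)\mu(B')}. \tag{9}$$

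If both sets are spread and $1\le j\le d-k$, then $F\le Q^jq^{-15j}\mu(B)=q^{10j}\mu(B)$, and similarly for $F'$. In that case

$$|m_J|\le q^{-2j}\mu(B)\mu(B'). \tag{10}$$

On the cell, $e_\theta$ is constant for $\theta\in I$. We can therefore write

$$W=\sum_{J\subseteq\Theta\setminus I,\ |J|\le d}c_{|J|}\,e_J,\qquad c_j=\sum_{I'\subseteq I,\ |I'|\le d-j}e_{I'} .$$

The constants satisfy $|c_j|\le q^k$. For $j\le d-k$, they all equal $c=\prod_{\theta\in I}(1+e_\theta)\ge0$.

Suppose that $B$ and $B'$ are spread. There are at most $q^j$ sets $J$ of size $j$. By (10), the terms with $j\le d-k$ contribute at least

$$c\,\mu(B)\mu(B')\Big(1-\sum_{j\ge1}q^{-j}\Big)\ge0$$

to $\Phi(B,B')$. For the other terms we use (9) together with

$$q^k\sum_{j>d-k}q^{-11j}\le q^{12k-11d}\le q^{4k-2d}.$$

Thus spread sets satisfy

$$\Phi(B,B')\ge-\tfrac12\gamma_k\sqrt{\mu(B)\mu(B')}. \tag{11}$$

**Step 5: General sets.** Start with any $B\subseteq X$. While the remaining set is not spread, choose a pair $(J,y)$ that violates the definition and remove the points with $u_J=y$. This partitions $B$ into pieces $B_1,B_2,\dots$ and a spread remainder $B_\circ$, which may be empty. Let $\nu_i$ be the measure of the set remaining just before $B_i$ is removed, so that $\mu(B_i)=\nu_i-\nu_{i+1}$.

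Consider a piece $B_i$ removed with the pair $(J,y)$, and let $j=|J|$. Since $\mu(B_i)>q^{-15j}\nu_i$,

$$\sqrt{\mu(B_i)}\le q^{15j/2}\,\frac{\nu_i-\nu_{i+1}}{\sqrt{\nu_i}}\le2q^{15j/2}\big(\sqrt{\nu_i}-\sqrt{\nu_{i+1}}\big). \tag{12}$$

Take any $C\subseteq X'$, and split $X'$ into $Q^j$ equal parts according to $u'_J$. Pairing each part with $X\cap\{u_J=y\}$ gives a cell of order $k+j\le d$, in which $B_i$ has relative measure $Q^j\mu(B_i)$. Apply (8) in these cells and average, using the concavity of the square root. With $Q=q^{25}$, $\gamma_{k+j}=q^{4j}\gamma_k$, and (12), we obtain

$$\Phi(B_i,C)\ge-Q^{-j}\gamma_{k+j}\sqrt{Q^j\mu(B_i)\,\mu(C)}\ge-2\gamma_k\,q^{-j}\big(\sqrt{\nu_i}-\sqrt{\nu_{i+1}}\big)\sqrt{\mu(C)} .$$

Since $j\ge1$ for every piece, summing over $i$ gives

$$\Phi(B\setminus B_\circ,\,C)\ge-\frac2q\,\gamma_k\sqrt{\mu(B)\mu(C)}. \tag{13}$$

The symmetric statement holds for $B'$ and its spread remainder $B'_\circ$. Finally,

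$$\Phi(B,B')=\Phi(B_\circ,B'_\circ)+\Phi(B\setminus B_\circ,\,B')+\Phi(B_\circ,\,B'\setminus B'_\circ).$$

By (11) and (13), this is at least $-(\frac12+\frac4q)\gamma_k\sqrt{\mu(B)\mu(B')}$. Because $q\ge12$, the claim (8) follows.

**Step 6: From sets to functions.** Let $h_1\ge0$ be a function on $E^P$, a set of $M=Q^{T/2}$ points. List its values as $w_1\ge\dots\ge w_M$ and put $w_{M+1}=0$. Then $h_1=\sum_i(w_i-w_{i+1})\mathbf 1_{C_i}$, where $C_i$ consists of the first $i$ points. Since $\sqrt i-\sqrt{i-1}\le1/\sqrt i$, the Cauchy–Schwarz inequality gives

$$\sum_i(w_i-w_{i+1})\sqrt{i/M}=\frac1{\sqrt M}\sum_iw_i\big(\sqrt i-\sqrt{i-1}\big)\le\|h_1\|\sqrt{1+\ln M}.$$

Expand a function $h_2\ge0$ on $E^{P^c}$ in the same way, and apply (8) with $k=0$ to each pair of sets. This yields

$$\langle W,h_1h_2\rangle\ge-2q^{-T/2}(1+\ln M)\,\|h_1\|\,\|h_2\|.$$

We have $\|h_1h_2\|=\|h_1\|\|h_2\|$ and $2(1+\ln M)=2+25T\ln q\le26T\ln q$. The function $W$ does not depend on $P$, so (3) holds for every balanced product. $\square$
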